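\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\fit}{fit}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Oh}{\mathcal{O}}

\title{Exact all-pairs updates for tree-Wasserstein ground metric learning in near-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distances between the $n$ samples and between the $m$ features of an unlabelled dataset can be learned from each other by optimal transport. The Tree-WSV method of D\"usterwald, Hromadka and Yamada does this on two trees, whose edge weights should satisfy one linear equation per pair of leaves. Their main theorem gives a unique non-negative least squares solution on a basis of these equations, at a cost of $\Oh(n^3+m^3+mn)$ per iteration. We solve the non-negative least squares problem on \emph{all} the equations, exactly and for arbitrary trees, in $\Oh(mn+n\log n+m\log m)$ operations per iteration after one precomputation of cost $\Oh(mn\log(mn))$. The solution is given by an explicit recursion. Its residual is also within a factor $9$ of the minimum in every $\ell_p$ norm, whereas on a star tree every basis loses a factor $\Omega(\sqrt n)$ in $\ell_2$ on some dataset. We then address the open question of convergence. The published iteration can have several fixed points and oscillate, on an open set of datasets. With regularisation above an absolute constant, our iteration converges linearly to a unique fixed point on all trees, and this fails if the regularisation is too small. As a by-product, non-negative ordinary least squares branch lengths on a fixed phylogenetic tree can be computed exactly in $\Oh(n^2)$ time.
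\end{abstract}

\section{Introduction}

To cluster cells by gene expression, one needs to know how far apart two cells are. Optimal transport answers this once it is told how far apart two genes are. This second distance, the \textit{ground metric}, is usually unknown as well. \citet{Huizing2022} learn both at once, by asking that each be proportional to the Wasserstein distance induced by the other. The resulting pair is called the Wasserstein singular vectors (WSVs) of the data.

Computing WSVs takes a transport problem for every pair of samples and every pair of features, in every iteration. \citet{Dusterwald2024} reduce this cost by placing the samples on the leaves of one tree and the features on the leaves of another. Only edge weights then have to be learned. A tree with $n$ leaves has fewer than $2n$ edges, but there are $\binom n2$ distances to match. Their method, Tree-WSV, keeps as many equations as there are edges and passes them to a general non-negative least squares (NNLS) solver.

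This has two drawbacks. The solver has cubic cost, and the discarded equations are redundant only when the full system is consistent, which in general it is not. Must one give up equations in order to be fast?

We show that one need not. The NNLS problem on all pairs can be solved exactly in time nearly linear in the size of the data matrix, without ever writing down the pairwise distances. The solution is also stable, uniformly over all trees, and we use this to study convergence.

\subsection{Previous and related work}

We first fix notation and recall the results on which we build.

\textbf{Tree metrics:} Let $\T$ be a tree with leaves $1,\dots,n$, where $n\geq3$. The two edges at a node of degree two separate the same leaves, so only the sum of their weights enters any quantity below. We merge such edges, including those at a root of degree two. Thus every inner node has degree at least $3$, and there are fewer than $2n$ nodes. Given a root, we identify each other node $v$ with the edge to its parent and write $S_v$ for the set of leaves at or below $v$.

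We view distance matrices as vectors indexed by unordered pairs of distinct leaves. For a set $S$ of leaves, let $\delta_S(i,j)$ be $1$ if exactly one of $i,j$ lies in $S$, and $0$ otherwise. The \textit{path matrix} $Y$ has columns $\delta_{S_v}$, so $Yw$ lists the leaf-to-leaf distances for edge weights $w\geq0$. It does not depend on the root, and it has full column rank (\citealp[Lemma 2.1]{Mihaescu2008}; \citealp[Lemma 2.3]{Dusterwald2024}).

\textbf{Tree-Wasserstein distance (TWD):} For probability vectors $a,a'$ on the leaves, the optimal transport cost with ground metric $Yw$ equals
\begin{equation}\label{twd}
\sum_v w_v\,|a(S_v)-a'(S_v)|,\qquad\text{where } a(S)=\sum_{k\in S}a(k)
\end{equation}
\citep{Evans2012,Le2019}. \citet{Yamada2022} fit $w$ to a known ground metric by a non-negative Lasso, using a general solver and subsampled pairs.

\textbf{Tree-WSV:} Let $X\in\R_+^{n\times m}$, with $n,m\geq3$, have no zero row or column. Normalise its rows to probability vectors $a_1,\dots,a_n$ and its columns to probability vectors $b_1,\dots,b_m$. The rows label the leaves of a tree $\T_A$ and the columns those of a tree $\T_B$. Write $\W_B(w_B)$ for the vector of TWDs between the $a_i$, computed on $\T_B$ with weights $w_B$, and define $\W_A(w_A)$ symmetrically. \citet{Dusterwald2024} seek non-negative weights and $\lambda_A,\lambda_B>0$ with
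\begin{equation}\label{linsys}
\lambda_AY_Aw_A=\W_B(w_B),\qquad \lambda_BY_Bw_B=\W_A(w_A).
\end{equation}
Their main result, Theorem 2.4, concerns the first system with $w_B$ fixed. Its proof selects a \textit{basis}, meaning a set of pairs whose rows form an invertible submatrix of $Y_A$, and shows that NNLS on those pairs has a unique solution. We call this solution the \textit{basis fit}. Their cost for updating both trees is $\Oh(n^3+m^3+mn)$. They observe convergence of the iteration in experiments and leave it open in theory.

\textbf{Convergence in unsupervised ground metric learning:} \citet{Huizing2022} prove linear convergence for WSVs under large regularisation. \citet{Auffenberg2025} prove it for pairs of maps with sufficiently small Lipschitz constants, and also for a stochastic variant. Neither iteration contains a tree-fitting step. \citet{Lin2025} study a different scheme, which rebuilds both trees from diffusion geometry in each round instead of solving \eqref{linsys}. Their guarantee concerns limit points.

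\textbf{Least squares branch lengths:} Without sign constraints, least squares weights on a fixed tree can be computed from a given distance matrix in $\Oh(n^2)$ time \citep{Vach1989,Bryant1998,Mihaescu2008}; see \citet{Kalaghatgi2016} for trees with labelled inner nodes. From this literature we take the use of sums of distances across edges and the local form of the normal equations. The non-negative problem has been approached by iterative methods \citep{Hubert1995,Felsenstein1997,Makarenkov1999}, or as a general convex quadratic programme \citep{Bryant1998,Foroughmand2026}. We know of no earlier exact algorithm with the running time of the unconstrained case. Our solver passes piecewise linear functions up the tree, a technique familiar from isotonic regression and total variation denoising \citep{Pardalos1999,Kolmogorov2016}. In those problems only neighbouring variables interact, while here every two edge weights do.

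\subsection{Contributions}

Running times count arithmetic operations and comparisons on real numbers, with the trees given. Our results are as follows.
\begin{itemize}
\item For any pair of trees, the NNLS solution of all $\binom n2$ equations has an explicit form. It can be computed in near-linear time and is $9$-approximately optimal in every $\ell_p$ norm (Theorem \ref{main}). For $n=m$, the cost of an iteration falls from $\Oh(n^3)$ to $\Oh(n^2)$.
\item No fixed basis has such a guarantee, even on a star (Proposition \ref{basis}).
\item With regularisation $\tau>16$, the coupled iteration has a unique fixed point and converges at rate $16/\tau$, whatever the sizes and shapes of the trees (Theorem \ref{converge}).
\item With little or no regularisation, uniqueness and convergence can both fail on an open set of datasets. This holds for our iteration and for the original Tree-WSV (Theorem \ref{diverge}).
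\end{itemize}

\section{Tree-Wasserstein ground metric learning from all pairs}

For a real vector $D$ indexed by pairs of leaves, define
\[
\fit(D)=\argmin_{w\geq0}\|Yw-D\|_2^2,\qquad \Pi(D)=Y\fit(D).
\]
Put $G=Y^\top Y$ and $r=Y^\top D$. The entry $r_v=\sum_{i\in S_v,\,j\notin S_v}D(i,j)$ is the \textit{cut sum} of $D$ across $v$. Then $\fit(D)$ minimises $\frac12w^\top Gw-r^\top w$ over $w\geq0$. Since $G$ is positive definite, the minimiser is unique and is characterised by
\begin{equation}\label{kkt}
w\geq0,\qquad Gw-r\geq0,\qquad w_v\,(Gw-r)_v=0\quad\text{for all }v.
\end{equation}
We need to solve \eqref{kkt} without forming the dense matrix $G$, and to find $r$ without forming $D$.

\subsection{The non-negative solution is given by a recursion on the tree}

Re-root the tree at an inner node $\rho$ none of whose branches contains more than $n/2$ leaves. To find one, start at any inner node and step into a branch with more than $n/2$ leaves for as long as there is one. This walk never reaches a leaf and never turns back.

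For $v\neq\rho$, let $\bar v$ be the parent of $v$, and set
\[
s_v=|S_v|,\qquad c_v=n-2s_v\geq0.
\]
A node with $c_v=0$ must be a child of $\rho$. There is at most one, because $\rho$ has at least three children. We call it $z$; if there is none, all terms involving $z$ below are omitted. From the leaves upwards, define functions on $\R$ by
\begin{equation}\label{recursion}
H_v(t)=\sum_{u:\,\bar u=v}F_u(t),\qquad
F_v(t)=\max\Big\{H_v(t),\ \frac{r_v-s_vt}{c_v}\Big\}\quad(v\neq\rho,z),\qquad F_z=H_z.
\end{equation}
In particular $H_v=0$ at a leaf.

\begin{lemma}\label{solver}
Let $r$ be any real vector indexed by the edges. For each $v\neq\rho$ the equation $s_vt+c_vH_v(t)=r_v$ has a unique solution $t_v$, and $t=H_\rho(t)$ has a unique solution $t_\rho$. Set $\theta_\rho=\max\{t_\rho,t_z\}$ and, from the root downwards, $\theta_v=\max\{\theta_{\bar v},t_v\}$. The solution of \eqref{kkt} is
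\begin{equation}\label{formula}
w_v=\frac{\theta_v-\theta_{\bar v}}{c_v}\quad(v\neq\rho,z),\qquad w_z=\frac{\theta_\rho-H_\rho(\theta_\rho)}{s_z}.
\end{equation}
It can be computed from $r$ in $\Oh(n\log n)$ time and $\Oh(n)$ memory.
\end{lemma}
\noindent\textbf{Proof:} \textit{Appendix \ref{app:solver}.} \qed

\medskip
For intuition, $\theta_v$ turns out to be the total fitted distance from the node $v$ to all the leaves. Each subtree proposes a value $t_v$ for this total. For $v\neq z$, the edge above the subtree gets positive weight exactly when the proposal exceeds the value already reached at the parent.

\subsection{All the equations can be fitted exactly in near-linear time}

By \eqref{twd}, the cut sums of $\W_B(w_B)$ on $\T_A$ are $K_Aw_B$, where
\[
(K_A)_{v,f}=\sum_{i\in S_v,\,j\notin S_v}|a_i(S_f)-a_j(S_f)|
\]
for edges $v$ of $\T_A$ and $f$ of $\T_B$. Define $K_B$ symmetrically. Each column of $K_A$ involves only distances between $n$ points on a line, so sorting can replace the enumeration of pairs.

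\begin{lemma}\label{cuts}
For trees of any depth, $K_A$ can be computed from $X$ in $\Oh(mn\log n)$ time and $\Oh(mn)$ memory.
\end{lemma}
\noindent\textbf{Proof:} \textit{Appendix \ref{app:cuts}.} \qed

\medskip
The map $\Pi$ is the Euclidean projection onto a convex cone, so it is non-expansive in $\ell_2$. In $\ell_\infty$ this alone gives a Lipschitz constant of order $n$. The structure of the tree removes the dependence on $n$.

\begin{lemma}\label{stable}
For every tree, every $p\in[1,\infty]$ and all $D,D'$, we have $\|\Pi(D)-\Pi(D')\|_p\leq8\|D-D'\|_p$.
\end{lemma}
\noindent\textbf{Proof:} \textit{Appendix \ref{app:stable}.} \qed

\medskip
We can now state the main result. With $w_B$ fixed, $\lambda_A$ only rescales $w_A$, so we take $\lambda_A=1$.

\begin{theorem}\label{main}
Let $\T_A$ and $\T_B$ be any trees on the rows and columns of $X$. For every $w_B\geq0$, the full system $Y_Aw_A=\W_B(w_B)$ of $\binom n2$ equations has a unique non-negative least squares solution $w_A$. Moreover:
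\begin{enumerate}
\item[(a)] $w_A$ is given by \eqref{formula} with $r=K_Aw_B$.
\item[(b)] After a precomputation of cost $\Oh(mn\log n)$ that does not depend on $w_B$, the vector $w_A$ is computed exactly and deterministically in $\Oh(mn+n\log n)$ time. The memory used is $\Oh(mn)$.
\item[(c)] Simultaneously for all $p\in[1,\infty]$,
\[
\|Y_Aw_A-\W_B(w_B)\|_p\leq9\min_{w\geq0}\|Y_Aw-\W_B(w_B)\|_p.
\]
In particular, $w_A$ satisfies all the equations whenever some non-negative vector does.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof:} Let $D=\W_B(w_B)$. Existence and uniqueness hold because $G$ is positive definite. The cut sums of $D$ are $K_Aw_B$, so Lemma \ref{solver} gives (a). For (b), precompute $K_A$ by Lemma \ref{cuts}. It has fewer than $4mn$ entries, so $r$ takes $\Oh(mn)$ operations, and Lemma \ref{solver} takes $\Oh(n\log n)$ more. For (c), any $d=Y_Aw$ with $w\geq0$ satisfies $\Pi(d)=d$. Lemma \ref{stable} then gives
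\[
\|\Pi(D)-D\|_p\leq\|\Pi(D)-\Pi(d)\|_p+\|d-D\|_p\leq9\|d-D\|_p,
\]
as claimed. \qed

\medskip
As in \citet{Dusterwald2024}, edges of weight zero can be contracted, leaving strictly positive weights and the same distances. This may merge leaves with other nodes. The solver also applies to distances that are given explicitly.

\begin{corollary}
Given a tree with $n$ leaves, any $D$ and any $\lambda\geq0$, the minimiser of $\|Yw-D\|_2^2+\lambda\|w\|_1$ over $w\geq0$ can be computed exactly in $\Oh(n^2)$ time. Each further value of $\lambda$ costs $\Oh(n\log n)$.
\end{corollary}
\noindent\textbf{Proof:} The cut sums of $D$ take $\Oh(n^2)$ time, by identity \eqref{cutidentity} in Appendix \ref{app:cuts}, on listing the pairs by their lowest common ancestor. Subtract $\lambda/2$ from each cut sum and apply Lemma \ref{solver}. \qed

\medskip
For $\lambda=0$ this is the classical problem of non-negative branch lengths, solved in time linear in the size of $D$. For $\lambda>0$ it is the Lasso of \citet{Yamada2022}, without subsampling.

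\subsection{Computational complexity and convergence}

Let $R_A(i,j)=\|a_i-a_j\|_1$. For a regularisation parameter $\tau\geq0$, define the update
\[
\Psi_A(w_B)=\frac{\fit(D)}{\|\Pi(D)\|_\infty},\qquad D=\W_B(w_B)+\tau R_A,
\]
where the fit is on $\T_A$. Define $\Psi_B$ symmetrically. The denominator is positive whenever $D\neq0$, since some cut sum is then positive and $w=0$ violates \eqref{kkt}. Updated trees have diameter one, so on them our regulariser is that of \citet{Huizing2022} with the $\ell_1$ norm. As in Algorithm 1 of \citet{Dusterwald2024}, both trees are updated from the previous iterate:
\begin{equation}\label{iteration}
(w_A^{t+1},w_B^{t+1})=\big(\Psi_A(w_B^t),\Psi_B(w_A^t)\big).
\end{equation}

Let $e_A,e_B$ be the indicator vectors of the leaf edges. By \eqref{twd}, $R_A=\W_B(e_B)$, so regularisation adds no cost. The diameter of a weighted tree is found in one pass. By Theorem \ref{main}, Algorithm \ref{alg} therefore costs
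\[
\Oh(mn\log(mn))\ \text{ once},\qquad\text{and}\qquad \Oh(mn+n\log n+m\log m)\ \text{ per iteration}.
\]

\begin{algorithm}[t]
\caption{All-pairs Tree-WSV}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} data $X$, trees $\T_A,\T_B$, parameter $\tau\geq0$, initial weights $w_A,w_B$
\STATE re-root both trees as in Section 2.1 and compute $K_A,K_B$ (Lemma \ref{cuts})
\FOR{each iteration}
\STATE $r_A\leftarrow K_A(w_B+\tau e_B)$, \quad $r_B\leftarrow K_B(w_A+\tau e_A)$
\STATE compute $w_A$ from $r_A$ and $w_B$ from $r_B$ by \eqref{formula}
\STATE rescale $w_A$ and $w_B$ so that both trees have diameter one
\ENDFOR
\end{algorithmic}
\end{algorithm}

Lemma \ref{stable} lets the contraction argument of \citet{Huizing2022} and \citet{Auffenberg2025} pass through the fitting step, with a threshold independent of the data and the trees. We exclude only matrices of rank one, for which all the $a_i$ coincide.

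\begin{theorem}\label{converge}
Suppose that $X$ has rank at least two and $\tau>16$. For any trees, iteration \eqref{iteration} has a unique fixed point $(w_A^*,w_B^*)$. From any non-negative initial weights, the error
\[
\varepsilon_t=\max\big\{\|Y_A(w_A^t-w_A^*)\|_\infty,\ \|Y_B(w_B^t-w_B^*)\|_\infty\big\}
\]
satisfies $\varepsilon_t\leq(16/\tau)^t\varepsilon_0$.
\end{theorem}
\noindent\textbf{Proof:} \textit{Appendix \ref{app:converge}.} \qed

\section{Negative results on toy datasets}

Two explicit constructions show why we keep all the equations and why we regularise.

\subsection{Every basis loses accuracy on a star}

\begin{proposition}\label{basis}
Let $n=m\geq5$, let both trees be stars, and let $w_B=\mathbf 1$. For every basis on $\T_A$ there is a data matrix for which $Y_Aw=\W_B(w_B)$ has no solution, and the basis fit $\tilde w$ satisfies
\[
\|Y_A\tilde w-\W_B(w_B)\|_2^2\geq\frac{n-4}{2}\,\min_{w\geq0}\|Y_Aw-\W_B(w_B)\|_2^2.
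\]
\end{proposition}
\noindent\textbf{Proof:} Relabel the leaves so that the basis contains the pair $\{1,2\}$. Take the identity matrix and change its upper left $2\times2$ block to have diagonal entries $1-\epsilon/4$ and off-diagonal entries $\epsilon/4$. Then $D=\W_B(\mathbf 1)$ equals $2-\epsilon$ on $\{1,2\}$ and $2$ on every other pair. Since $D(1,2)+D(3,4)\neq D(1,3)+D(2,4)$, no weights on a star reproduce $D$. The weights $w=\mathbf 1$ have squared residual $\epsilon^2$.

For small $\epsilon>0$, the solution $\mathbf 1+u$ of the square system on the basis is positive, so it equals $\tilde w$. It has $u_1+u_2=-\epsilon$, and hence $\|u\|_2^2\geq\epsilon^2/2$. Its squared residual on all pairs is
\[
\sum_{i<j}(u_i+u_j)^2-\epsilon^2=(n-2)\|u\|_2^2+\Big(\sum_iu_i\Big)^2-\epsilon^2\geq\frac{n-4}{2}\epsilon^2,
\]
which proves the bound. \qed

\subsection{Unregularised power iterations need not converge}

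\begin{theorem}\label{diverge}
There are trees with $n=10$ and $m=4$ leaves, with root degrees at least three, a non-empty open set of positive data matrices, and $\tau_0>0$, with the following property. For every $X$ in this set and every $\tau\in[0,\tau_0]$, iteration \eqref{iteration} has at least two fixed points, and it fails to converge from a non-empty open set of positive initial weights. The same holds when $\fit$ is replaced by the basis fit, for a suitable basis on $\T_A$ and any basis on $\T_B$.
\end{theorem}
\noindent\textbf{Proof:} \textit{Appendix \ref{app:diverge}.} \qed

\medskip
With the basis fit and $\tau=0$, iteration \eqref{iteration} is Algorithm 1 of \citet{Dusterwald2024}, up to a positive rescaling of each iterate. Their iterates therefore need not converge even up to scale. In the example, two groups of features compete. The first reproduces itself more strongly. When the second dominates, however, the constraint $w\geq0$ sets to zero the two sample edges on which the first depends.

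\section{Conclusions and perspectives}

Tree-WSV needs neither a basis nor a general NNLS solver. Every pairwise equation can be used at a cost nearly linear in the size of the data, and the resulting fit is stable on every tree. Uniqueness of each update does not imply uniqueness or convergence for the coupled problem, but a fixed amount of regularisation gives both.

Our results are theoretical, and we have not tested their effect on clustering real data. The constants $8$, $9$ and $16$ are not claimed to be sharp. In particular $\tau>16$ is strong regularisation, and it would be useful to know the smallest threshold valid for all datasets, which by our results lies in $(0,16]$. Updating the trees one after the other leaves the two fixed points of Theorem \ref{diverge} in place; we have not determined whether that variant can also fail to converge.

\appendix

\section{Proof of Lemma \ref{solver}}\label{app:solver}

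Write $u\preceq v$ if $u$ is $v$ or a descendant of $v$, and $u\prec v$ if also $u\neq v$. Sums below range over non-root nodes.

\textbf{The thresholds exist:} We show by induction from the leaves that, when $c_v>0$, the function $F_v$ is continuous and piecewise linear with slopes in $[-s_v/c_v,0]$. Let $v\neq\rho$. Its children $u$ have $c_u>c_v\geq0$, and their sizes sum to $s_v$ unless $v$ is a leaf. In either case
\[
c_v\sum_{u:\,\bar u=v}\frac{s_u}{c_u}<s_v.
\]
By induction, the slopes of $H_v$ lie in $[-\sum_{\bar u=v}s_u/c_u,\,0]$. This proves the claim for $F_v$. It also shows that
\[
g_v(t)=s_vt+c_vH_v(t)-r_v
\]
has finitely many linear pieces, all of positive slope, including when $v=z$. So $g_v$ has a unique zero $t_v$, and for $c_v>0$,
\begin{equation}\label{pieces}
F_v(t)=H_v(t)\ \text{ if }t\geq t_v,\qquad F_v(t)=\frac{r_v-s_vt}{c_v}\ \text{ if }t\leq t_v.
\end{equation}
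The function $H_\rho$ is continuous and non-increasing. Thus $t-H_\rho(t)$ is strictly increasing and has a unique zero $t_\rho$.

\textbf{The Gram matrix:} The entry $G_{uv}$ counts the pairs of leaves separated by both edges. It equals $s_us_v$ if $S_u$ and $S_v$ are disjoint, and $s_u(n-s_v)=s_us_v+s_uc_v$ if $u\preceq v$. Hence, for any $w$,
\begin{equation}\label{gram}
(Gw)_v=s_v\Big(\sum_us_uw_u+\sum_{u\succeq v}c_uw_u\Big)+c_v\sum_{u\prec v}s_uw_u.
\end{equation}

\textbf{Optimality:} Let $w$ be given by \eqref{formula}. It is non-negative because $\theta_v\geq\theta_{\bar v}$ and $\theta_\rho\geq t_\rho$. Since $\theta_\rho\geq t_z$, we have $\theta_z=\theta_\rho$. So $\theta_v=\theta_{\bar v}+c_vw_v$ for every $v\neq\rho$, including $z$.

We claim that
\begin{equation}\label{mass}
\sum_{u\preceq v}s_uw_u=F_v(\theta_{\bar v})\qquad(v\neq\rho,z).
\end{equation}
By induction from the leaves, the left side is $s_vw_v+H_v(\theta_v)$. If $\theta_{\bar v}\geq t_v$, then $w_v=0$ and $\theta_v=\theta_{\bar v}$, so \eqref{pieces} gives the claim. Otherwise $\theta_v=t_v$, and the left side is
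\[
\frac{s_v(t_v-\theta_{\bar v})}{c_v}+\frac{r_v-s_vt_v}{c_v}=\frac{r_v-s_v\theta_{\bar v}}{c_v}=F_v(\theta_{\bar v}).
\]
This proves \eqref{mass}. Summing it over the children of any $v\neq\rho$ gives $\sum_{u\prec v}s_uw_u=H_v(\theta_v)$. In particular $\sum_{u\preceq z}s_uw_u=s_zw_z+F_z(\theta_\rho)$. Summing over the children of $\rho$ now gives
\[
\sum_us_uw_u=H_\rho(\theta_\rho)+s_zw_z=\theta_\rho.
\]
(If there is no node $z$, this is the equation defining $t_\rho$.) The bracket in \eqref{gram} therefore telescopes to $\theta_v$, and
\[
(Gw-r)_v=s_v\theta_v+c_vH_v(\theta_v)-r_v=g_v(\theta_v)\geq0,
\]
since $\theta_v\geq t_v$. If $w_v>0$ and $v\neq z$, then $\theta_v=t_v$. If $w_z>0$, then $\theta_\rho>t_\rho$, so $\theta_z=\theta_\rho=t_z$. In both cases $g_v(\theta_v)=0$. Thus \eqref{kkt} holds.

\textbf{Running time:} We represent each function in \eqref{recursion} as $\sum_j\gamma_j(k_j-t)_+$ with $\gamma_j>0$. The knots $k_j$ are kept in a min-heap, together with the totals $\Gamma=\sum_j\gamma_j$ and $\Lambda=\sum_j\gamma_jk_j$. At and to the left of the smallest knot, the represented function equals $\Lambda-\Gamma t$. Leftist heaps support merging, insertion and deletion of the minimum in logarithmic time \citep[Chapter 3]{Tarjan1983}.

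To process $v\neq\rho$, merge the heaps of its children, which gives $H_v$. While the heap is non-empty and its smallest knot $k$ satisfies $s_vk+c_v(\Lambda-\Gamma k)<r_v$, delete that knot and update the totals. Deleting a knot does not change the function at or to the right of it, so each test is exactly the test $g_v(k)<0$. When the loop ends, $t_v$ exceeds every deleted knot and is at most every remaining one. Hence
\[
t_v=\frac{r_v-c_v\Lambda}{s_v-c_v\Gamma},
\]
where the denominator is positive by the slope bound. If $v\neq z$, insert the knot $t_v$ with coefficient $s_v/c_v-\Gamma>0$. The new function agrees with $H_v$ on $[t_v,\infty)$ and has slope $-s_v/c_v$ to the left of $t_v$. By \eqref{pieces} it is $F_v$.

At $z$ we skip the loop, set $t_z=r_z/s_z$, and pass the merged heap on unchanged. At $\rho$ we run the same loop for the increasing function $t-H_\rho(t)$ and obtain $t_\rho=\Lambda/(1+\Gamma)$.

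Each node inserts at most one knot, each knot is deleted at most once, and there is at most one merge per edge. The total time is $\Oh(n\log n)$ and the memory is $\Oh(n)$. Finally, $H_\rho(\theta_\rho)$ can be evaluated from the remaining knots because $\theta_\rho\geq t_\rho$. This evaluation and the downward pass take $\Oh(n)$ time. \qed

\section{Proof of Lemma \ref{cuts}}\label{app:cuts}

For any $D$, let $J_u$ be the sum of $D$ over the unordered pairs whose lowest common ancestor in $\T_A$ is $u$. Then
\begin{equation}\label{cutidentity}
r_v=\sum_{i\in S_v}\sum_{j\neq i}D(i,j)-2\sum_{u\preceq v}J_u.
\end{equation}
All cut sums therefore follow in one upward pass from the row sums of $D$ and the numbers $J_u$.

One upward pass over $\T_B$ for each sample gives all the numbers $a_i(S_f)$, in $\Oh(mn)$ time. Fix $f$, put $x_i=a_i(S_f)$ and let $D(i,j)=|x_i-x_j|$. Sort the $x_i$. The row sums of $D$ then follow from prefix sums in $\Oh(n)$ time. It remains to find the $J_u$ in $\Oh(n\log n)$ time.

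For a non-empty set $L$ of leaves, let $\T_L$ be the rooted tree formed by $L$ and the lowest common ancestors of pairs in $L$, with ancestry inherited from $\T_A$. It has fewer than $2|L|$ nodes. Start with all $J_u=0$ and with $L$ the set of all leaves. If $|L|\geq2$, split $L$ in sorted order into a lower half $L^-$ and an upper half $L^+$. One upward pass over $\T_L$ computes, at each of its nodes,
\[
I_u=|S_u\cap L^-|\sum_{j\in S_u\cap L^+}x_j\;-\;|S_u\cap L^+|\sum_{i\in S_u\cap L^-}x_i.
\]
This is the sum of $|x_i-x_j|$ over $i\in S_u\cap L^-$ and $j\in S_u\cap L^+$. Subtracting the values at the children of $u$ in $\T_L$ leaves exactly those pairs whose lowest common ancestor is $u$. Add this difference to $J_u$.

Now build $\T_{L^-}$ and $\T_{L^+}$ from $\T_L$, by deleting empty subtrees and bypassing nodes with one child, and recurse on both. Every pair is counted once, in the call that separates it. A call costs $\Oh(|L|)$ and the recursion has depth $\lceil\log_2n\rceil$. So one column of $K_A$ costs $\Oh(n\log n)$, and there are fewer than $2m$ columns. \qed

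\section{Proof of Lemma \ref{stable}}\label{app:stable}

\textbf{Reduction to linear projections:} For a set $E$ of edges, let $P_E$ be the orthogonal projection onto the span of $\{\delta_{S_v}:v\in E\}$. Let $\Omega_E$ be the set of $D$ with $\Pi(D)=P_ED$. By \eqref{kkt}, every $D$ lies in $\Omega_E$ when $E$ is the support of $\fit(D)$. Again by \eqref{kkt}, $D\in\Omega_E$ if and only if
\[
P_ED\in\{Yw:w\geq0\}\qquad\text{and}\qquad Y^\top(P_ED-D)\geq0,
\]
since complementarity then follows from $\langle P_ED,P_ED-D\rangle=0$. Hence $\Omega_E$ is closed and convex. The segment from $D$ to $D'$ can thus be cut into finitely many consecutive pieces, each inside one $\Omega_E$. It suffices to prove $\|P_E\|_{p\to p}\leq8$.

The matrix $P_E$ is symmetric, so its operator norms on $\ell_1$ and $\ell_\infty$ are equal. By the Riesz--Thorin inequality $\|P\|_{p\to p}\leq\|P\|_{1\to1}^{1/p}\|P\|_{\infty\to\infty}^{1-1/p}$, we need only treat $p=\infty$.

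Fix $E\neq\emptyset$ and $D$ with $\|D\|_\infty\leq1$. Write $P_ED=\sum_{v\in E}w_v\delta_{S_v}$, where the weights may be negative. Contract all edges outside $E$. The original leaves become \textit{labels} on the nodes of the contracted tree, and a node may carry several. Each side of each edge contains a label. A node without labels has degree at least three, since it is formed from a connected set of inner nodes. Let $d$ denote the sum of the signed weights along a path. We must show that $|d(x,y)|\leq8$ for all labels $x,y$.

\textbf{The equations at one node:} Fix a node $v$ of the contracted tree. Let $V_0$ be its set of labels, and let $V_1,\dots,V_k$ be the sets of labels in its branches. Put $\nu_i=|V_i|/n$. Because $\nu_0>0$ or $k\geq3$,
\begin{equation}\label{third}
\nu_i+\nu_j<1\qquad\text{for distinct }i,j\geq1.
\end{equation}
Let $h_i$ be the mean of $d(v,\cdot)$ over $V_i$, with $h_0=0$, and let $\mu=\sum_i\nu_ih_i$ be its mean over all labels. For $i\neq j$, let $D_{ij}\in[-1,1]$ be the mean of $D$ over $V_i\times V_j$, taken to be zero if this set is empty.

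The residual $P_ED-D$ sums to zero over the pairs separated by any edge of $E$. For the edge from $v$ into branch $i$, this says $\sum_{j\neq i}\nu_j(h_i+h_j-D_{ij})=0$, where $j$ ranges over $0,\dots,k$. Equivalently,
\begin{equation}\label{local}
(1-2\nu_i)h_i+\mu=B_i,\qquad\text{where } B_i=\sum_{j\neq i}\nu_jD_{ij}\qquad(1\leq i\leq k).
\end{equation}
We will deduce that
\begin{equation}\label{means}
|\mu|\leq\tfrac32\qquad\text{and}\qquad|h_i|\leq\tfrac52\quad\text{for all }i.
\end{equation}

\textbf{A bound for one branch:} We first show that $|h_1|\leq\frac32$ if $\nu_j<\frac12$ for all $j\geq2$. For these $j$, put $q_j=\nu_j/(1-2\nu_j)>0$, and let $Q=\sum_{j\geq2}q_j$. By \eqref{local}, $\nu_jh_j=q_j(B_j-\mu)$. Summing gives $(1+Q)\mu=\nu_1h_1+\sum_{j\geq2}q_jB_j$. Substitute $\mu=B_1-(1-2\nu_1)h_1$ and set $\kappa=1-\nu_1+(1-2\nu_1)Q$. This yields
\[
\kappa h_1=(1+Q)B_1-\sum_{j\geq2}q_jB_j=\sum_{j\neq1}\alpha_jD_{1j}-\sum_{j\geq2}\ \sum_{l\neq1,j}q_j\nu_lD_{jl},
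\]
where $\alpha_0=(1+Q)\nu_0\geq0$ and, for $j\geq2$,
\[
\alpha_j=(1+Q)\nu_j-\nu_1q_j\geq(1+q_j)\nu_j-\nu_1q_j=q_j(1-\nu_1-\nu_j)>0.
\]
The $\alpha_j$ sum to $(1+Q)(1-\nu_1)-\nu_1Q=\kappa$. In particular $\kappa>0$, as $\alpha_0>0$ when $k=1$. The coefficients of the double sum are non-negative, and their total is
\[
\sum_{j\geq2}q_j(1-\nu_1-\nu_j)=\tfrac12\Big((1-2\nu_1)Q+\sum_{j\geq2}\nu_j\Big)=\tfrac12(\kappa-\nu_0).
\]
Therefore $\kappa|h_1|\leq\frac32\kappa$, as required.

\textbf{Case 1, every branch has $\nu_i<\frac12$:} The preceding bound applies to each branch in turn. So all $|h_i|\leq\frac32$, and \eqref{means} follows.

\textbf{Case 2, some branch has $\nu_i\geq\frac12$:} Call it branch $1$. By \eqref{third}, all other branches have $\nu_j<\frac12$, so $|h_1|\leq\frac32$. Equation \eqref{local} gives
\[
|\mu|\leq(1-\nu_1)+\tfrac32(2\nu_1-1)=2\nu_1-\tfrac12\leq\tfrac32.
\]
For $j\geq2$, subtracting equation $1$ from equation $j$ in \eqref{local} gives
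\[
(1-2\nu_j)h_j=(\nu_1-\nu_j)D_{1j}+\sum_{l\neq1,j}\nu_l(D_{jl}-D_{1l})+(1-2\nu_1)h_1.
\]
The right side has absolute value at most
\[
(\nu_1-\nu_j)+2(1-\nu_1-\nu_j)+\tfrac32(2\nu_1-1)=\tfrac12+2\nu_1-3\nu_j\leq\tfrac52(1-2\nu_j),
\]
where we used $\nu_1\leq1-\nu_j$. This completes the proof of \eqref{means}.

\textbf{From means to single distances:} Fix labels $x,y$. For any label $i$, let $\pi(i)$ be the node at which the path from $i$ first meets the path between $x$ and $y$. Then
\[
d(x,y)=d(x,i)+d(y,i)-2d(\pi(i),i).
\]
Average this over all $n$ labels $i$. The first two terms give the values of $\mu$ at the nodes carrying $x$ and $y$. For a node $v$ on the path, the labels with $\pi(i)=v$ consist of the labels at $v$ and some whole branches at $v$. So the average of $d(\pi(i),i)$ is a convex combination of zeros and branch means. By \eqref{means}, $|d(x,y)|\leq\frac32+\frac32+2\cdot\frac52=8$. \qed

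\section{Proof of Theorem \ref{converge}}\label{app:converge}

Let $\Delta=\|R_A\|_\infty$, which is positive because $X$ has rank at least two. Take $w_B,w_B'\geq0$, put $\epsilon=\|Y_B(w_B-w_B')\|_\infty$, and let $D=\W_B(w_B)+\tau R_A$ and $D'=\W_B(w_B')+\tau R_A$.

By \eqref{twd}, the TWD between $a_i$ and $a_j$ is the optimal cost of moving $(a_i-a_j)_+$ onto $(a_j-a_i)_+$. These measures have mass $R_A(i,j)/2\leq\Delta/2$. Replacing $w_B$ by $w_B'$ changes the cost of every such transport plan by at most $\Delta\epsilon/2$. Thus $\|D-D'\|_\infty\leq\Delta\epsilon/2$, and Lemma \ref{stable} gives
\[
\|\Pi(D)-\Pi(D')\|_\infty\leq4\Delta\epsilon.
\]

Next we bound the normalising factor. Choose $i,i'$ with $R_A(i,i')=\Delta$. The triangle inequality gives $\sum_j(\|a_i-a_j\|_1+\|a_{i'}-a_j\|_1)\geq n\Delta$, so we may assume $\sum_{j\neq i}R_A(i,j)\geq n\Delta/2$. Condition \eqref{kkt} at the leaf edge of $i$ gives
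\[
\sum_{j\neq i}\Pi(D)(i,j)\geq\sum_{j\neq i}D(i,j)\geq\tau n\Delta/2.
\]
Hence $\|\Pi(D)\|_\infty\geq\tau\Delta/2$, and likewise for $D'$. In any norm, non-zero vectors satisfy $\big\|x/\|x\|-y/\|y\|\big\|\leq2\|x-y\|/\|x\|$. It follows that
\[
\big\|Y_A\big(\Psi_A(w_B)-\Psi_A(w_B')\big)\big\|_\infty\leq\frac{2\cdot4\Delta\epsilon}{\tau\Delta/2}=\frac{16}{\tau}\,\epsilon.
\]
The same holds with $A$ and $B$ exchanged. Since the path matrices have full column rank, $\max\{\|Y_Aw_A\|_\infty,\|Y_Bw_B\|_\infty\}$ is a norm. In this norm, \eqref{iteration} is a contraction of the closed set of non-negative pairs, with factor $16/\tau<1$. Banach's fixed point theorem completes the proof. \qed

\section{Proof of Theorem \ref{diverge}}\label{app:diverge}

\textbf{Construction:} Let $\T_B$ be the star on four leaves. The root of $\T_A$ has five children: the leaves $1,2,3,4$ and an inner node $o$. The children of $o$ are the leaves in $O=\{5,\dots,10\}$. For the basis fit on $\T_A$, use the eleven pairs
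\[
\{3,4\},\qquad\{6,7\},\qquad\{5,j\}\quad(j\neq5).
\]
These form a basis for the eleven edges. Indeed, the triangle on $5,6,7$ determines $w_5$, and hence all leaf weights in $O$. The triangle on $3,4,5$ determines $w_3$, $w_4$ and $w_o+w_5$. The pairs $\{1,5\}$ and $\{2,5\}$ then determine $w_1$ and $w_2$.

Let $\phi$ denote either the all-pairs fit or the basis fit on $\T_A$. In both cases $\phi$ is positively homogeneous, and $\phi(Y_Aw)=w$ for $w\geq0$. It is Lipschitz, being a composition of linear maps with a Euclidean projection onto a convex cone. The same facts hold on $\T_B$.

Put $\xi=(1,-1,0,\dots,0)$ and $\eta=(0,0,3,3,-1,\dots,-1)$ in $\R^{10}$. For a small $\beta>0$, fixed below, let $X_0$ be the positive matrix with rows
\[
\big(2+\xi_i,\ \ 2-\xi_i,\ \ \beta(4+\eta_i),\ \ \beta(4-\eta_i)\big).
\]
Its row sums are all $4+8\beta$, and its column sums are $20,20,40\beta,40\beta$. We first take $X=X_0$ and $\tau=0$.

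\textbf{The two updates:} Write $u$ for the weights on $\T_B$, and let $D(i,j)=|\eta_i-\eta_j|$. Since $|\xi_i-\xi_j|=(\delta_{\{1\}}+\delta_{\{2\}})(i,j)$,
\begin{equation}\label{toy}
(4+8\beta)\,\W_B(u)=(u_1+u_2)(\delta_{\{1\}}+\delta_{\{2\}})+\beta(u_3+u_4)D.
\end{equation}
In the other direction, for any set $S$ of samples,
\[
\big(b_1(S),\dots,b_4(S)\big)=\frac{|S|}{10}\mathbf 1+\frac{\xi(S)}{20}(1,-1,0,0)+\frac{\eta(S)}{40}(0,0,1,-1).
\]
The leaf edges $v=1,2$ have $|\xi(S_v)|=1$ and $\eta(S_v)=0$. Every other edge has $\xi(S_v)=0$ and $\eta(S_v)\neq0$. Therefore $\W_A(w)$ is exactly the star metric with weights $(P,P,Q,Q)$, where
\[
P=\frac{w_1+w_2}{20},\qquad Q=\frac1{40}\sum_{v\neq1,2}w_v|\eta(S_v)|.
\]
For the all-pairs fit, and for any basis on $\T_B$, it follows that
\[
\Psi_B(w)=\frac{(P,P,Q,Q)}{2\max\{P,Q\}}\qquad(w\geq0,\ w\neq0).
\]
We show that $\Theta=\Psi_B\circ\Psi_A$ has the two attracting fixed points $u'=(\frac12,\frac12,0,0)$ and $u''=(0,0,\frac12,\frac12)$.

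\textbf{Near $u'$:} Let $u\geq0$ with $\|u-u'\|_1\leq\frac12$, and put $\zeta=(u_3+u_4)/(u_1+u_2)$. Then $\zeta\leq2\|u-u'\|_1\leq1$. By \eqref{toy}, $\Psi_A(u)$ is proportional to $\phi(\delta_{\{1\}}+\delta_{\{2\}}+\beta\zeta D)$. This vector differs by $\Oh(\beta\zeta)$ from the vector with $w_1=w_2=1$ and all other weights zero, with a constant independent of $\beta$ and $u$. Hence there is a constant $C$ such that, for all sufficiently small $\beta$, we have $Q<P$ and
\[
\|\Theta(u)-u'\|_1=Q/P\leq C\beta\|u-u'\|_1.
\]
Fix such a $\beta$ with $C\beta\leq\frac12$.

\textbf{Near $u''$:} We compute $\phi(D)$. The vector $D$ equals $3$ on $\{1,2\}\times\{3,4\}$, equals $1$ on $\{1,2\}\times O$, equals $4$ on $\{3,4\}\times O$, and vanishes elsewhere. Consider the weights in the table, with all other weights zero. The table also gives the residuals $Y_Aw-D$ on the pairs used by each fit. All other residuals on those pairs vanish.
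\begin{center}
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{2}{c}{Weights}&\multicolumn{4}{c}{Residuals}\\
&$w_3=w_4$&$w_o$&$\{3,4\}$&$\{1,2\}\times\{3,4\}$&$\{1,2\}\times O$&$\{3,4\}\times O$\\
\midrule
All pairs&$15/7$&$10/7$&$30/7$&$-6/7$&$3/7$&$-3/7$\\
Basis&$3/5$&$11/5$&$6/5$&not used&$6/5$&$-6/5$\\
\bottomrule
\end{tabular}
\end{center}
The derivative of half the squared error with respect to $w_v$ is the sum of the residuals over the used pairs separated by $v$. At the edge $o$ and at the leaves in $O$, the last two columns cancel. At leaves $3$ and $4$, the sum is $(30-2\cdot6-6\cdot3)/7=0$ for all pairs and $(6-6)/5=0$ for the basis. At leaves $1$ and $2$, it is $(-2\cdot6+6\cdot3)/7=6/7$ for all pairs and $6/5$ for the basis.

These weights therefore satisfy the optimality conditions and equal $\phi(D)$, with strictly positive derivatives at leaves $1$ and $2$. By continuity of $\phi$, those derivatives remain positive at the optimum for every target near $D$. Complementarity then forces $w_1=w_2=0$. By \eqref{toy}, every $u\geq0$ near $u''$ gives $P=0<Q$, and so $\Theta(u)=u''$.

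\textbf{Perturbation:} Let $\mathcal B'$ and $\mathcal B''$ be closed $\ell_1$ balls around $u'$ and $u''$, intersected with $\R_+^4$. For a sufficiently small radius they are disjoint, and $\Theta$ maps each into the concentric ball of half the radius. The updates are jointly continuous in $X$, $\tau$ and the weights, wherever the fitted vector is non-zero. By compactness, $\Theta$ still maps each of $\mathcal B'$ and $\mathcal B''$ into itself for all $X$ near $X_0$ and all small $\tau\geq0$. Brouwer's theorem gives a fixed point $u$ of $\Theta$ in each set. The corresponding pairs $(\Psi_A(u),u)$ are two distinct fixed points of \eqref{iteration}.

Finally, $\Psi_B(\phi(D))=u''$ at $(X,\tau)=(X_0,0)$. After shrinking the range of $(X,\tau)$, there is thus a neighbourhood $\mathcal V$ of $\phi(D)$ in the non-negative orthant with $\Psi_B(\mathcal V)\subseteq\mathcal B''$. Start from $(w_A^0,w_B^0)\in\mathcal V\times\mathcal B'$, a set that contains a non-empty open set of positive weights. Then $w_B^1\in\mathcal B''$, and $w_B^{t+2}=\Theta(w_B^t)$ for all $t$. The even iterates $w_B^t$ stay in $\mathcal B'$ and the odd ones stay in $\mathcal B''$, so the sequence does not converge. \qed

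\end{document}
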